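# A Square-Root Law for Stable Multi-View Compressive Sensing and Phase Retrieval With Unknown Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $I$ sensors that measure a common $K$-sparse vector, where each entry is hidden from each sensor with probability $\theta$ and the hidden entries are unknown. The goal is to find how many measurements $M$ per sensor allow a fixed design to recover every such vector stably. With full views the answer is about $K/I$. We show that, for fixed $\theta$ and in high dimension, it is $K/\sqrt I$ up to logarithmic factors. Below this threshold, all sensing matrices and decoders have an error floor at every polynomial signal-to-noise ratio, even when phases are observed. Above it, a polynomial-time protocol reconstructs the global signal from intensity measurements with a constant fraction of outliers. For linear measurements we also treat vanishing $\theta$. Up to logarithmic factors, the threshold is then $K/I+\theta K/\sqrt I$, and the minimax squared error for $M$ between these two terms is $(\theta K)^3/(I^2M^3)$.

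## I. Introduction

Devices in a wireless sensor network can acquire and store little data, so the network must share the work of sensing among them. Compressive sensing (CS) makes this sharing very efficient. If $I$ devices all see the same $K$-sparse signal in $\mathbb R^N$, then $O(K\log N)$ measurements in total give stable recovery of every such signal [1]. The load on each device therefore falls in proportion to $1/I$. Noiseless measurement counts are also known for ensembles of correlated signals [2].

In practice, occlusion leaves each device with an unknown partial view. Tian, Zhang and Hanzo [3] modeled this by binary masks and gave a distributed optimization method for linear measurements. Yang [4] considered intensity measurements with outliers and used disjunct matrices to recover the amplitudes of the global signal. That scheme uses at least order $K^2$ measurements, its analysis excludes dense noise, and reconstruction of the global signal itself was left open. These works leave a basic question unanswered: how much can collaboration reduce the load on a device when the views are unknown?

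In this paper, we answer this question up to logarithmic factors. The gain from $I$ devices is $\sqrt I$ rather than $I$. Theorem 1 is the converse, valid for arbitrary sensing matrices. Theorem 2 attains the limit from intensities with outliers, and so solves the global reconstruction problem of [4] for random views. Theorem 3 shows that, for linear measurements, the converse is also tight in the blockage probability and in the size of the error floor.

The closest earlier bounds concern group testing. Disjunct matrices need quadratically many rows [5], and they have been used for Boolean tests with randomly missing contacts [6]. Kowalski and Pajak [7] proved that $\Omega(\min\{(K/h)^2,N/h\})$ tests are needed if a test is uninformative whenever it contains more than $h$ defectives. Our exponent has the same origin as theirs, and we borrow the idea of jamming the tests that contain a chosen item. In those models, however, saturation is an assumption. A linear measurement never saturates, and our main task is to prove that unknown masks have the same effect for every real matrix. Chen, Li, Tian and Zhu [8] obtained a different $K^2$ barrier, for sharp $\ell_\infty$ bounds with a known matrix and adversarial noise. There the error still vanishes with the noise at $O(K\log N)$ measurements.

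## II. Problem Statement and Basic Assumptions

The network has $I$ devices and a central server. The global signal $\mathbf s\in\mathbb R^N$, $N\ge3$, has support $\mathcal K$ with $|\mathcal K|\le K\le N$. Device $i$ has an unknown mask $\mathbf D^{(i)}=\mathrm{diag}(d^{(i)}_1,\dots,d^{(i)}_N)$ and a sensing matrix $\boldsymbol\Phi^{(i)}\in\mathbb R^{M\times N}$ with columns $\boldsymbol\phi^{(i)}_n$, where $M\le NI$. It observes either linear measurements

$$\mathbf r^{(i)}=\boldsymbol\Phi^{(i)}\mathbf D^{(i)}\mathbf s+\mathbf z^{(i)},\tag{1}$$

or intensity measurements

$$\mathbf y^{(i)}=|\mathbf r^{(i)}|^2+\mathbf w^{(i)}.\tag{2}$$

With $\mathbf z^{(i)}=\mathbf 0$, (2) is the measurement model of [4]. We call index $n$ *visible* at device $i$ if $d_n^{(i)}=1$.

**Assumption 1.** The $d^{(i)}_n\in\{0,1\}$ are independent with $\Pr(d^{(i)}_n=0)=\theta$. Here $0<\theta\le\theta_0$ for a fixed $\theta_0<1$, and we put $\rho=1-\theta$.

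**Assumption 2.** The sensing matrices are fixed and have entries in $[-1,1]$. The noise vectors $\mathbf z^{(i)}\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_M)$, $0<\sigma\le1$, are independent of each other and of the masks. The outliers satisfy $\|\mathbf w^{(i)}\|_0\le\gamma M$ for a small absolute constant $\gamma>0$ and are otherwise adversarial.

Let $\Sigma_K$ be the set of $K$-sparse vectors in $[-1,1]^N$. We study the minimax risk

$$\mathcal R=\inf_{\{\boldsymbol\Phi^{(i)}\},\,\hat{\mathbf s}}\ \sup_{\mathbf s\in\Sigma_K}\ \mathbb E\min_\pm\|\hat{\mathbf s}\pm\mathbf s\|_2^2 .$$

The estimator may use the data of all devices and the parameters $K,\theta,\sigma$. We write $\mathcal R_{\rm lin}$ for model (1) and $\mathcal R_{\rm int}$ for model (2), where the supremum also covers the outliers. Clearly $\mathcal R_{\rm int}\ge\mathcal R_{\rm lin}$. As with restricted isometries and disjunct matrices, one design must serve all signals.

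Throughout,

$$L=\ln(NI),\qquad \bar M=M\ln(N/\sigma).$$

Positive constants $c,C,C_0,\dots$ depend only on $\theta_0$, and unnumbered ones may change from line to line. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. We write $\mathrm{tail}_k(\mathbf x)$ for the $\ell_1$ norm of $\mathbf x$ after its $k$ largest entries in magnitude are removed.

In our protocols, device $i$ senses only a *pool* $\mathcal P_i\subset[N]$. Let $\mathbf P_i$ be the coordinate projection onto it. For a set $\mathcal A$ of devices, let $e(\mathcal A,\mathcal T)=\sum_{i\in\mathcal A}|\mathcal P_i\cap\mathcal T|$.

**Definition 1.** A family of $I'\le I$ pools is *$p$-balanced* if every index lies in between $I'p/2$ and $2I'p$ pools and, for all $\mathcal A$ and $\mathcal T$,

$$e(\mathcal A,\mathcal T)\le 2p|\mathcal A||\mathcal T|+3L(|\mathcal A|+|\mathcal T|).\tag{3}$$

**Lemma 1.** *If $I'p\ge CL$, pools containing each index independently with probability $p$ are $p$-balanced with probability at least $0.9$. For $p$-balanced pools and any real $k\ge4p|\mathcal T|+6L$,*

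$$\sum_i\big(|\mathcal P_i\cap\mathcal T|-k/2\big)_+\le3L|\mathcal T|.\tag{4}$$

*In particular, at most $6L|\mathcal T|/k$ pools contain more than $k$ elements of $\mathcal T$.*

*Proof:* See Appendix A.

## III. Fundamental Limit of Cooperative Signal Reconstruction

We first describe the obstruction informally. The output of a device carries at most $\bar M$ nats. If many more than $\bar M/\theta$ nonzero entries contribute to it, their masks cannot be decoded and act as noise. A typical entry is therefore resolved by only about $I\bar M/(\theta K)$ devices. Each of these can be jammed by about $\bar M/\theta$ further nonzero entries. All the jamming entries fit into a $K$-sparse signal when $I\bar M^2\ll\theta^2K^2$.

**Theorem 1.** *Suppose that*

$$\bar M\le c\,\theta\min\Big\{\frac{K}{L^2\sqrt I},\ \frac{N}{L^3I}\Big\}.\tag{5}$$

*Then $\mathcal R_{\rm lin}\ge 1/(64L\sqrt I)$, and*

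$$\mathcal R_{\rm lin}\ge\frac{c}{L^7}\,\min\Big\{K,\frac{\theta^2K^2}{I\bar M^2}\Big\}\,\min\Big\{1,\frac{\theta K}{I\bar M}\Big\}.\tag{6}$$

*Moreover, for any sensing matrices there are two nonnegative signals in $\Sigma_K$, with different supports and with all nonzero entries at least $(4L\sqrt I)^{-1/2}$, whose data distributions are within total variation distance $1/2$.*

*Proof:* See Appendix B.

The noise level enters only through $\ln(1/\sigma)$. Increasing the signal-to-noise ratio by any fixed power of $N$ therefore changes only the constants. The last assertion shows that support identification fails as well.

## IV. Cooperative Reconstruction From Intensity Measurements

The local decoder combines the nested design of [9], [10] with the outlier tolerance of PhaseLift [11].

**Lemma 2.** *If $M\ge CkL$, there are a matrix $\mathbf A\in[-1,1]^{M\times N}$ and a polynomial-time decoder with the following property. For all $\mathbf x\in\mathbb R^N$, $\|\mathbf z\|_2\le2\sigma\sqrt M$ and $\|\mathbf w\|_0\le\gamma M$, the decoder maps $|\mathbf A\mathbf x+\mathbf z|^2+\mathbf w$ to a vector $\hat{\mathbf x}$ with*

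$$\min_\pm\|\hat{\mathbf x}\pm\mathbf x\|_2\le\eta+C_0\,\mathrm{tail}_k(\mathbf x)/\sqrt k,\qquad \eta=C\sigma\sqrt L.\tag{7}$$

*Proof:* See Appendix A.

For a large constant $C_1$, set

$$p=\sqrt{C_1L/(\rho^2I)},\qquad k=\lceil4pK+6L^2\rceil,\qquad b=\lfloor3L/(2p)\rfloor.$$

Choose $I$ pools that are $p$-balanced and in which every pair of indices shares at least $Ip^2/2$ pools. They exist by Lemma 1 and the Chernoff bound. Device $i$ uses $\boldsymbol\Phi^{(i)}=\mathbf A\mathbf P_i$.

**Step I: Local Pool Recovery**

- Device $i$ applies Lemma 2 to estimate $\mathbf x^{(i)}=\mathbf P_i\mathbf D^{(i)}\mathbf s$ up to sign. It sends the result $\hat{\mathbf x}^{(i)}$ to the server.

**Step II: Fusion for Amplitude Recovery**

- The server lets $\hat a_n$ be the $(b+1)$th largest of the numbers $|\hat x^{(i)}_n|$ with $n\in\mathcal P_i$.

**Step III: Fusion for Sign Recovery**

- Let $\hat t(u)=|\{n:\hat a_n\ge u\}|$. If $\hat t(8K^2\eta)=0$, output $\mathbf 0$. Otherwise let $\tau$ maximize $\sqrt u\,\hat t(u)$ over $[8\eta,8K^2\eta]$, and put $\mathcal T=\{n:\hat a_n\ge\tau\}$.
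- Set $v^{(i)}_n=\mathrm{sign}(\hat x_n^{(i)})$ if $n\in\mathcal P_i$ and $|\hat x^{(i)}_n|>\tau/2$, and $v^{(i)}_n=0$ otherwise. For distinct $n,n'\in\mathcal T$, let $W_{nn'}=\mathrm{sign}\big(\sum_iv^{(i)}_nv^{(i)}_{n'}\big)$, and let $W_{nn}=1$.
- Fix $n_0\in\mathcal T$. Output $\hat s_n=\hat a_n\,\mathrm{sign}\big(\sum_{n'\in\mathcal T}W_{n_0n'}W_{n'n}\big)$ for $n\in\mathcal T$, and zero elsewhere.

The adaptive choice of $\tau$ prevents many weak entries from jamming the few pools that link the strong ones.

**Theorem 2.** *Let $I\ge CL$ and*

$$M\ge C\big(KL^{3/2}/\sqrt I+L^3\big).$$

*With probability at least $1-(NI)^{-5}$ over the masks and the noise, the following holds simultaneously for all $K$-sparse $\mathbf s$ and all admissible outliers. The output $\hat{\mathbf s}$ is supported in $\mathcal K$, and*

$$\max_n\big|\hat a_n-|s_n|\big|\le\eta,\qquad\min_\pm\|\hat{\mathbf s}\pm\mathbf s\|_\infty\le9K^2\eta.$$

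*Consequently, $\mathcal R_{\rm int}\le CK^5L\sigma^2+(NI)^{-2}$.*

*Proof:* See Appendix C.

## V. Cooperative Reconstruction From Linear Measurements

In model (1), the server can subtract its current estimate from the data. A device then has to resolve only the blocked entries and the entries still in error. The analysis uses the principle, also found in [12], that losing a few tests of a sparse random design spoils few coordinates.

Let $k=\lfloor cM/L\rfloor$, and let $\boldsymbol\Psi\in\{\pm M^{-1/2}\}^{M\times N}$ be as in fact (F1) of Appendix A. With $J=\lceil\log_2K\rceil$, form groups $0,\dots,J+1$ of $I'=\lfloor I/(J+2)\rfloor$ devices each. For $j\le J$, put

$$K_j=\max\{2^{-j},\theta\}K,\qquad p_j=\min\{1,k/(32K_j)\},\qquad h_j=\lfloor\rho I'p_j/16\rfloor.$$

Group $j\le J$ uses $p_j$-balanced pools and the matrices $\sqrt M\,\boldsymbol\Psi\mathbf P_i$. Group $J+1$ uses dense $\pm1$ matrices.

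**Step I: Successive Refinement**

Start from $\tilde{\mathbf s}=\mathbf 0$ and repeat for $j=0,\dots,J$.

- For each device $i$ of group $j$, apply basis pursuit with tolerance $2\sigma$ to $\mathbf r^{(i)}/\sqrt M-\boldsymbol\Psi\mathbf P_i\tilde{\mathbf s}$. Add $\mathbf P_i\tilde{\mathbf s}$ to the result to obtain $\hat{\mathbf x}^{(i)}$.
- Let $U_n$ and $V_n$ be the $2h_j$th largest and the $2h_j$th smallest of the values $\hat x^{(i)}_n$ with $n\in\mathcal P_i$. Replace $\tilde s_n$ by $\max\{U_n,0\}+\min\{V_n,0\}$.

**Step II: Estimation of the Jammed Entries**

- Let $K_*=\lfloor C_3L^5\theta^2K^2/(IM^2)\rfloor$, with $C_3$ fixed in Appendix D. If $K_*=0$, output $\tilde{\mathbf s}$.
- Otherwise, estimate $\mathbf s-\tilde{\mathbf s}$ from group $J+1$ with the Dantzig selector [13], as specified in Appendix D, and add the result to $\tilde{\mathbf s}$.

**Theorem 3.** *If $I\ge CL^2$ and $M\ge C(L^2+KL^3/I)$, this polynomial-time scheme gives*

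$$\mathcal R_{\rm lin}\le CL^4K_*\frac{\theta K}{IM}+(NI)^C\sigma^2+(NI)^{-2}.$$

*The first term is zero when $M>\sqrt{C_3}\,L^{5/2}\theta K/\sqrt I$.*

*Proof:* See Appendix D.

## VI. Performance Comparison

Let $M^*_{\rm lin}$ and $M^*_{\rm int}$ be the smallest $M$ for which the corresponding risk is at most $2(NI)^{-2}$.

**Corollary 1.** *Let $N\ge K\sqrt I$, $I\ge CL^2$ and $\sigma=(NI)^{-\nu}$, where $\nu$ is any sufficiently large constant. Constants may now also depend on $\nu$. Then*

$$M^*_{\rm lin}=\tilde\Theta\Big(1+\frac KI+\frac{\theta K}{\sqrt I}\Big),\qquad\text{and, for fixed }\theta,\qquad M^*_{\rm int}=\tilde\Theta\Big(1+\frac K{\sqrt I}\Big).$$

*If $C(L^2+KL^3/I)\le M\le c\,\theta K/(L^4\sqrt I)$, then*

$$\mathcal R_{\rm lin}=\tilde\Theta\Big(\frac{\theta^3K^3}{I^2M^3}\Big).$$

*Proof:* Here $M\le\bar M\le(\nu+1)LM$, so everything follows from Theorems 1–3 except the necessity of $K/I$. For that, let $\mathbf s$ be uniform on $\{0,1\}^K\times\{0\}^{N-K}$. Even given the masks, the data carry at most $I\bar M$ nats about $\mathbf s$. Coordinatewise Fano inequalities give $\mathcal R_{\rm lin}\ge cK$ when $I\bar M\le cK$. ∎

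For comparison, let $N\ge K^2$ and fix $\theta$. The scheme of [4] needs $\alpha+1$ disjunct groups, where $\alpha$ is the largest number of devices blocked at one index. Under Assumption 1, $\alpha$ is of order $I$, so that scheme needs $M=\Omega(K^2)$ by [5]. Its guarantee does cover worst-case masks, which ours does not. In the other direction, Theorem 1 shows that devices taking one measurement each must number $\tilde\Omega(K^2)$. For such devices, no stable design avoids the quadratic cost of disjunct matrices.

Three remarks describe the scope of the results.

1. The law concerns the global signal. Local views gain at most a logarithmic factor from collaboration. If $\mathbf s$ has $K$ unit entries and $\theta$ is fixed, the view of device $i$ has entropy $\Theta(K)$ and is independent of the other devices' data. Recovering it reliably needs $\bar M=\Omega(K)$ for every $I$.
2. The law concerns designs that serve all signals. If the pools are drawn after the signal is fixed, then with high probability none is overloaded, and the first round of Section V succeeds with $M=\tilde O(1+K/I)$.
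3. The logarithmic factors are not matched. For intensities, we also do not match the converse for vanishing $\theta$ or for the size of the error floor.

## Appendix A: Proofs of Lemmas 1 and 2

We use three published facts.

**(F1)** [1, Thms. 6.12 and 9.2] If $m\ge CkL$, an $m\times N$ matrix $\boldsymbol\Psi$ with independent uniform entries $\pm m^{-1/2}$ has restricted isometry constant $\delta_{3k}\le0.4$ with probability at least $0.9$. For such a matrix, suppose $\|\mathbf v-\boldsymbol\Psi\mathbf x\|_2\le\varepsilon$. Basis pursuit with tolerance $\varepsilon$ minimizes the $\ell_1$ norm under this constraint, and its output satisfies

$$\max\big\{\|\hat{\mathbf x}-\mathbf x\|_1,\ \sqrt k\,\|\hat{\mathbf x}-\mathbf x\|_2\big\}\le C_0\big(\mathrm{tail}_k(\mathbf x)+\sqrt k\,\varepsilon\big).$$

**(F2)** [13, proof of Thm. 1.1] Suppose $\delta_{3k}\le0.4$, $\mathbf x$ is $k$-sparse and $\|\boldsymbol\Psi^T(\mathbf v-\boldsymbol\Psi\mathbf x)\|_\infty\le\lambda$. The Dantzig selector minimizes the $\ell_1$ norm under this constraint, and its output satisfies $\|\hat{\mathbf x}-\mathbf x\|_2\le C\sqrt k\,\lambda$.

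**(F3)** [11, Thm. 1] Let $\mathbf G\in\mathbb R^{M\times m}$ be standard Gaussian with rows $\mathbf g_j^T$ and $M\ge Cm$. Fix a set of at most $cM$ rows. With probability at least $1-e^{-cM}$, the following holds for all $\mathbf y=|\mathbf G\mathbf v|^2+\boldsymbol\zeta+\mathbf w$ with $\mathbf w$ supported on that set. A minimizer $\hat{\mathbf X}$ of $\sum_j|\mathbf g_j^T\mathbf X\mathbf g_j-y_j|$ over $\mathbf X\succeq0$ satisfies $\|\hat{\mathbf X}-\mathbf v\mathbf v^T\|_F\le C\|\boldsymbol\zeta\|_1/M$.

*Proof of Lemma 1.* The degree condition follows from the Chernoff bound. Since $\mathbb E\exp(e(\mathcal A,\mathcal T))\le\exp(2p|\mathcal A||\mathcal T|)$, a given pair of sets violates (3) with probability at most $\exp(-3L(|\mathcal A|+|\mathcal T|))$. The sum over nonempty sets is at most $(\sum_{j\ge1}e^{-2Lj})^2\le1/64$. For (4), apply (3) to the set of pools containing more than $k/2$ elements of $\mathcal T$. ∎

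*Proof of Lemma 2.* Take $\boldsymbol\Psi$ from (F1) with $m=\lceil CkL\rceil$. For small $\gamma$, a union bound makes (F3) hold for all sets of at most $\gamma M$ rows. Fix such a $\mathbf G$ that also has $\|\mathbf G\|\le3\sqrt M$ and all entries of $\mathbf G\boldsymbol\Psi$ bounded in magnitude by $\kappa=C\sqrt L$.

Put $\mathbf A=\mathbf G\boldsymbol\Psi/\kappa$ and $\mathbf v=\boldsymbol\Psi\mathbf x/\kappa$. The data have the form in (F3), with $\|\boldsymbol\zeta\|_1/M\le12\sigma\|\mathbf v\|_2+4\sigma^2$. Let $\hat{\mathbf v}\hat{\mathbf v}^T$ be a best rank-one approximation of $\hat{\mathbf X}$, and let $\delta=\min_\pm\|\hat{\mathbf v}\pm\mathbf v\|_2$. Then

$$\delta\max\{\delta,\|\mathbf v\|_2\}\le\|\hat{\mathbf v}-\mathbf v\|_2\|\hat{\mathbf v}+\mathbf v\|_2\le\sqrt2\,\|\hat{\mathbf v}\hat{\mathbf v}^T-\mathbf v\mathbf v^T\|_F\le C(\sigma\|\mathbf v\|_2+\sigma^2).$$

Hence $\delta\le C\sigma$. Basis pursuit applied to $\kappa\hat{\mathbf v}$ with tolerance $C\kappa\sigma$ gives (7). ∎

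## Appendix B: Proof of Theorem 1

Fix the sensing matrices. Write $\mathrm{TV}$ for total variation distance, $\mathrm{MI}$ for mutual information, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The quantity $H^2$ is at most $2$, jointly convex, subadditive over products and nonincreasing under processing. Also $\mathrm{TV}\le H$.

### A. Most indices can be shielded

Fix a device, drop its superscript, and fix an amplitude $a\in(0,1]$. For $\mathcal J\subset[N]$, let

$$X_{\mathcal J}=a\sum_{j\in\mathcal J}d_j\boldsymbol\phi_j+\mathbf z',\qquad\mathbf z'\sim\mathcal N(\mathbf 0,\sigma^2N^{-1}\mathbf I_M),$$

with $\mathbf z'$ independent of the mask. A nonempty set $\mathcal J\not\ni n$ is a *shield* for $n$ at amplitude $a$ if

$$\mathrm{TV}(X_{\mathcal J},X_{\mathcal J}+a\boldsymbol\phi_n)\le1/2.$$

Let $R=\lceil2\bar M/(\theta\rho)\rceil$. Parts (b) and (c) below use a symmetry argument in the style of the sampling lemma [14].

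**Lemma 3.** *Let $m\ge1$ be an integer.*

*(a) Every $\mathcal T\subset[N]$ contains at most $R$ indices $n$ for which $\mathcal T\setminus\{n\}$ is not a shield.*

*(b) Let $\mathcal T$ contain each index independently with probability $\pi$. Let $\mu(n)$ be the largest number of disjoint shields for $n$ inside $\mathcal T\setminus\{n\}$. Then $\sum_{n\in[N]}\Pr(\mu(n)<m)\le4mR/\pi$.*

*(c) In every $\mathcal T\subset[N]$, all but at most $4mR$ indices have $m$ disjoint shields of size $2R$ inside $\mathcal T$.*

*Proof.* (a) We may assume $|\mathcal T|\ge2$. Independence of the $d_n$ and the Gaussian channel bound give

$$\sum_{n\in\mathcal T}\mathrm{MI}(d_n;X_{\mathcal T})\le \mathrm{MI}\big((d_n)_{n\in\mathcal T};X_{\mathcal T}\big)\le\frac M2\ln\Big(1+\frac{N^2}{4\sigma^2}\Big)\le\bar M.$$

Given $d_n=0$ or $1$, $X_{\mathcal T}$ has the law of $X_{\mathcal T\setminus\{n\}}$ or of its shift by $a\boldsymbol\phi_n$. Let $\Delta$ be the total variation distance between these laws. Pinsker's inequality gives

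$$\mathrm{MI}(d_n;X_{\mathcal T})\ge2\rho(\theta\Delta)^2+2\theta(\rho\Delta)^2=2\theta\rho\Delta^2.$$

Each unshielded index thus contributes more than $\theta\rho/2$, which proves (a).

(b) Assign each element of $\mathcal T$ independently and uniformly to one of $2m$ batches. A batch $\mathcal J$ *fails* for $n$ if $\mathcal J\setminus\{n\}$ is not a shield for $n$. This event is independent of $\{n\in\mathcal J\}$, which has probability $\pi/(2m)$. By (a), $\sum_n\Pr(\mathcal J\text{ fails for }n)\le2mR/\pi$. If $\mu(n)<m$, more than $m$ batches fail for $n$. Markov's inequality gives the claim.

(c) Suppose there are $4mR+1$ exceptions. Order them at random, call the first one $n$, and cut the rest into $2m$ blocks of size $2R$. For each block $\mathcal J$, the index $n$ is uniform in $\mathcal J\cup\{n\}$. By (a), the block fails for $n$ with probability at most $R/(2R+1)<1/2$. Some ordering therefore gives $n$ at least $m$ disjoint shields, a contradiction. ∎

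### B. Shields hide a small entry

We extract a fair coin from each shield by the Bernoulli part decomposition [15]. A related device appears in the analysis of shuffling in differential privacy [16].

**Lemma 4.** *Let $Q=2^{\Lambda-1}$ with $\Lambda\ge2$ an integer, and let $m\ge m_0\ge8$. Let $\mathbf s$ and $\mathbf s'$ agree except that $s_n=0$ and $s'_n=1/Q$. At a given device, suppose $n$ has $m$ shields at amplitude $1$ and $m_0$ shields at each amplitude $2^{-l}$, $1\le l<\Lambda$. Suppose all these shields are disjoint and $\mathbf s$ equals the corresponding amplitude on each. Then the two laws of $\mathbf r$ satisfy*

$$H^2\le\frac{8(2+\ln Q)}{Q^2m}+2\Lambda e^{-m_0/8}.$$

*Proof.* There are at most $N$ shields. Split $\mathbf z$ into $N$ independent copies of $\mathbf z'$ and give one to each shield. Then $\mathbf r$ is the sum of independent variables $X_{\mathcal J}$, the contribution of index $n$, and an independent remainder.

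Let $f$ be the density of one $X_{\mathcal J}$, and put $\mathbf v=a\boldsymbol\phi_n$ and $g(\mathbf x)=\min\{f(\mathbf x),f(\mathbf x+\mathbf v)\}$. Then $\int g\ge1/2$ and $f(\mathbf x)\ge\frac12\big(g(\mathbf x)+g(\mathbf x-\mathbf v)\big)$. So $X_{\mathcal J}$ has the law of

$$Z+\chi\,\xi\,\mathbf v,$$

where $\chi\in\{0,1\}$, $\Pr(\chi=1)\ge1/2$, and $\xi$ is a fair bit independent of $(Z,\chi)$. Use this representation independently for all shields, and call a bit *active* if its $\chi$ equals $1$.

By Hoeffding's inequality, except with probability $\Lambda e^{-m_0/8}$ there are $u\ge m/4$ active bits at amplitude $1$ and at least two at every other amplitude. By convexity, the exceptional event contributes at most $2\Lambda e^{-m_0/8}$ to $H^2$.

Outside that event, condition on everything, including $d_n$, except the $u$ bits and two active bits at each lower amplitude. If $d_n=0$, the two conditional laws agree. If $d_n=1$, they are images of $Y$ and $Y+1$ under a common affine map, where

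$$Y=QV+U_1+U_2.$$

Here $V\sim\mathrm{Bin}(u,1/2)$, the variables $U_1,U_2$ are uniform on $\{0,\dots,Q-1\}$, and all three are independent.

Let $q_u$ be the mass function of $V$ and $F$ that of $Y$. For $x=Qj+t$ with $0\le t<Q$, convolution gives

$$Q^2F(x)=(t+1)q_u(j)+(Q-1-t)q_u(j-1),$$

$$Q^2F(x-1)=t\,q_u(j)+(Q-t)q_u(j-1).$$

Therefore

$$H^2(Y,Y+1)\le\sum_x\frac{(F(x)-F(x-1))^2}{F(x)+F(x-1)}\le\frac1{Q^2}\sum_{t=0}^{Q-1}\frac1{\min\{2t+1,\,2Q-2t-1\}}\ \sum_j\frac{(q_u(j)-q_u(j-1))^2}{q_u(j)+q_u(j-1)}.$$

The sum over $t$ is at most $2+\ln Q$. The sum over $j$ equals

$$2\sum_jq_{u+1}(j)\Big(\frac{u+1-2j}{u+1}\Big)^2=\frac2{u+1}\le\frac8m.$$

Averaging over the conditioning proves the lemma. ∎

### C. Construction of the hard signals

Let $Q\ge2$ be the smallest power of two with $Q^2\ge C_4L^3I\bar M/(\theta K)$, where $C_4$ is chosen below. Taking $c\le1/C_4$ in (5) gives $Q^2\le4L\sqrt I$. Put

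$$\Lambda=1+\log_2Q,\qquad m_0=\lceil8\ln(16\Lambda I)\rceil,\qquad\beta=64\Lambda R/K.$$

Then $\ln Q\le2L$, $\Lambda\le4L$ and $m_0\le CL$, with constants independent of $C_4$.

Partition $[N]$ into classes $\mathcal V_0,\dots,\mathcal V_{\Lambda-1}$ by independent uniform choices. Independently, let $\mathcal S$ contain each index with probability $K/(16N)$. An *$(i,l)$-shield* is a shield at device $i$ and amplitude $2^{-l}$ that lies in $\mathcal V_l$. Let $\mu_{i,l}(n)$ be the largest number of disjoint $(i,l)$-shields for $n$ inside $\mathcal S$. For an independent uniform index $n$, Lemma 3(b) gives

$$\Pr(\mu_{i,l}(n)<m)\le m\beta\qquad(m\ge1).\tag{8}$$

Call $n$ *good* if the following four conditions hold.

- (G1) $n\notin\mathcal S$.
- (G2) At most $8I\Lambda m_0\beta$ pairs $(i,l)$ have $\mu_{i,l}(n)<m_0$.
- (G3) $\sum_i1/\max\{\mu_{i,0}(n),1\}\le24I\beta L$.
- (G4) For every $(i,l)$, the index $n$ has $m_0$ disjoint $(i,l)$-shields of size $2R$, not necessarily inside $\mathcal S$.

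Condition (G1) fails with probability at most $1/16$. By (8) and Markov's inequality, (G2) fails with probability at most $1/8$. The same holds for (G3), because

$$\mathbb E\frac1{\max\{\mu_{i,0}(n),1\}}=\frac1N+\sum_{m=2}^N\frac{\Pr(\mu_{i,0}(n)<m)}{m(m-1)}\le3\beta L.$$

For (G4), fix $(i,l)$. By Lemma 3(c), at most $4m_0R$ indices of $\mathcal V_l$ violate the condition for this pair. Whether a given index violates it is independent of its own class. The expected number of violators in $[N]$ is thus at most $4m_0R\Lambda$. So (G4) fails with probability at most $4m_0R\Lambda^2I/N$, which is at most $1/8$ by (5).

Finally, $\Pr(|\mathcal S|>K/2)\le1/8$. These five probabilities sum to at most $9/16$. We may therefore fix a realization with $|\mathcal S|\le K/2$ and at least $N/4$ good indices.

For a good $n$, take the $m_0$ shields from (G4) for each pair counted in (G2), and let $\mathcal J(n)$ be their union. Then

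$$|\mathcal J(n)|\le\Gamma:=16I\Lambda m_0^2R\beta\le\frac{CL^4I\bar M^2}{\theta^2K}.$$

By (5) and $\bar M\ge1$, we have $1+\Gamma\le K/4$.

Join two good indices $n,n'$ if $n'\in\mathcal J(n)$ or $n\in\mathcal J(n')$. This graph has average degree at most $2\Gamma$. By Turán's theorem it has an independent set $\mathcal U$ of size $\lceil K/(8(1+\Gamma))\rceil$. For $\omega\in\{0,1\}^{\mathcal U}$, define

$$s^\omega_j=\begin{cases}2^{-l},&j\in\mathcal V_l\cap\big(\mathcal S\cup\bigcup_{n\in\mathcal U}\mathcal J(n)\big),\\ \omega_j/Q,&j\in\mathcal U,\\0,&\text{otherwise.}\end{cases}$$

The cases are disjoint by (G1) and the choice of $\mathcal U$. The support has size at most $K/2+|\mathcal U|(1+\Gamma)\le K$, so $\mathbf s^\omega\in\Sigma_K$.

### D. Completion of the proof

Let $\omega$ and $\omega'$ differ only at $n$. For each pair $(i,l)$, use the shields inside $\mathcal S$ if $\mu_{i,l}(n)\ge m_0$, and those inside $\mathcal J(n)$ otherwise. Lemma 4 then applies at device $i$ with $m=\max\{\mu_{i,0}(n),m_0\}$. The devices are independent, so (G3) bounds the distance between the two laws of all the data:

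$$H^2\le\frac{8(2+\ln Q)\cdot24I\beta L}{Q^2}+2I\Lambda e^{-m_0/8}\le\frac{CL^3I\bar M}{\theta KQ^2}+\frac18\le\frac14,$$

provided $C_4$ is large. Hence $\mathrm{TV}\le1/2$, which proves the last assertion of the theorem.

We finish with Assouad's argument. Given an estimator, set $\hat\omega_n=1$ if $|\hat s_n|>1/(2Q)$, and $\hat\omega_n=0$ otherwise. Each wrong bit adds at least $1/(4Q^2)$ to the loss, for either global sign. For uniform $\omega$, each bit is wrong with probability at least $(1-\mathrm{TV})/2\ge1/4$. Thus

$$\mathcal R_{\rm lin}\ge\frac{|\mathcal U|}{16Q^2}.$$

The bounds $|\mathcal U|\ge1$ and $Q^2\le4L\sqrt I$ give the first assertion. The bound on $\Gamma$ and $Q^2\le4\max\{1,C_4L^3I\bar M/(\theta K)\}$ give (6). ∎

## Appendix C: Proof of Theorem 2

By Chernoff bounds, the following hold with probability at least $1-(NI)^{-5}$.

- All noise vectors satisfy $\|\mathbf z^{(i)}\|_2\le2\sigma\sqrt M$.
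- Every index is visible in at least $\rho Ip/4\ge2b+1$ of its pools.
- Every pair of indices is jointly visible in at least $\rho^2Ip^2/4=C_1L/4$ common pools.

These events do not involve $\mathbf s$. The rest of the proof is deterministic.

*Amplitudes.* Let $\mathcal O=\{i:|\mathcal P_i\cap\mathcal K|>k\}$ be the set of overloaded devices. By Lemma 1, $|\mathcal O|\le6LK/k\le3L/(2p)$, so $|\mathcal O|\le b$. Devices outside $\mathcal O$ have error at most $\eta$ by (7). Hence at most $b$ reports $|\hat x^{(i)}_n|$ exceed $|s_n|+\eta$, and at least $b+1$ reports are at least $|s_n|-\eta$. This gives $|\hat a_n-|s_n||\le\eta$.

Every entry set to zero in Step III therefore has $|s_n|\le9K^2\eta$, and $\mathcal T\subset\mathcal K$. It remains to show that the signs on $\mathcal T$ are correct up to a common factor. Let $t=|\mathcal T|\ge1$.

*The threshold controls the weak entries.* Put $\mathcal K_u=\{n:|s_n|>u\}$. We claim that

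$$|\mathcal K_u|\le t\sqrt{2\tau/u}\qquad(0<u\le\tau).\tag{9}$$

If $u\ge16\eta$, then $|\mathcal K_u|\le\hat t(u/2)$, and (9) follows from the choice of $\tau$. If $u<16\eta$, the same choice gives $t\sqrt\tau\ge\sqrt{8K^2\eta}$, so the right side of (9) is at least $K$. Integrating (9) yields $\int_0^\tau|\mathcal K_u|\,du\le3t\tau$.

*Few devices are inaccurate at scale $\tau$.* Let $\mathcal B\subset\mathcal O$ consist of the devices with $C_0\,\mathrm{tail}_k(\mathbf x^{(i)})/\sqrt k>\tau/8$. By Lemma 1 and (9), at most $2t$ devices have $|\mathcal P_i\cap\mathcal K_\tau|>k$. Every other device satisfies

$$\mathrm{tail}_k(\mathbf x^{(i)})\le\int_0^\tau\big(|\mathcal P_i\cap\mathcal K_u|-k\big)_+\,du.$$

By (4), these tails sum to at most $9Lt\tau$. Since $k\ge L^2$, we obtain $|\mathcal B|\le C_2t$ with $C_2=2+72C_0$. We also have $p|\mathcal B|\le3L/2$. Hence (3) gives

$$e(\mathcal B,\mathcal T)\le(6+3C_2)Lt.$$

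Call $n'\in\mathcal T$ *reliable* if it lies in fewer than $C_1L/8$ pools of $\mathcal B$. If $C_1>16(6+3C_2)$, more than half of $\mathcal T$ is reliable.

*Voting.* A device $i\notin\mathcal B$ has error at most $\tau/4$ up to a sign $\varepsilon_i$, while $|s_n|\ge7\tau/8$ on $\mathcal T$. So $v^{(i)}_n=\varepsilon_id^{(i)}_n\mathrm{sign}(s_n)$ for $n\in\mathcal P_i\cap\mathcal T$.

Let $n'$ be reliable and let $n\in\mathcal T\setminus\{n'\}$. The sum defining $W_{nn'}$ has more than $C_1L/8$ terms equal to $\mathrm{sign}(s_ns_{n'})$ and fewer than $C_1L/8$ terms of the opposite sign. Thus $W_{nn'}=\mathrm{sign}(s_ns_{n'})$ for all $n\in\mathcal T$. It follows that $W_{n_0n'}W_{n'n}=\mathrm{sign}(s_{n_0}s_n)$ for a strict majority of $n'$, as required.

For the risk bound, clip the output to $[-1,1]^N$. The failure event then contributes at most $4N(NI)^{-5}\le(NI)^{-2}$. ∎

## Appendix D: Proof of Theorem 3

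The hypotheses make $k$ and every $I'p_j$ at least a large constant times $L$. In particular, $k\ge48L$ and $h_j\ge14L$. Fix $\mathbf s\in\Sigma_K$. By Chernoff bounds, the following hold with probability at least $1-\frac12(NI)^{-5}$.

- All noise vectors satisfy $\|\mathbf z^{(i)}\|_2\le2\sigma\sqrt M$.
- In each group $j\le J$, every index is visible in at least $4h_j$ of its pools.
- In every pool with at most $k/(4\theta)$ elements of $\mathcal K$, at most $k/2$ of them are blocked.

*One round.* Suppose that before round $j$ we have a set $\mathcal E$ with $|\mathcal E|\le K_j$, and put $\delta=\sum_{n\notin\mathcal E}|s_n-\tilde s_n|$. Initially we take $\mathcal E=\mathcal K$, so that $\delta=0$. Write $p=p_j$ and $h=h_j$.

Let $\mathcal O$ consist of the devices of group $j$ with $|\mathcal P_i\cap\mathcal E|>k/2$ or $|\mathcal P_i\cap\mathcal K|>k/(4\theta)$. Two applications of Lemma 1 give $|\mathcal O|\le36LK_j/k$, and hence $p|\mathcal O|\le2L$.

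Let $\mathcal E'$ be the set of indices lying in at least $h$ pools of $\mathcal O$. By (3), $h|\mathcal E'|\le7L|\mathcal E'|+3L|\mathcal O|$, so $|\mathcal E'|\le6L|\mathcal O|/h$. If $p=1$, then $K_j\le k/32$ and $\mathcal O$ is empty. Otherwise $h\ge cI'k/K_j$. In both cases,

$$|\mathcal E'|\le\frac{C_3L^5K_j^2}{IM^2}\le\frac{K_j}2.\tag{10}$$

The first inequality defines $C_3$, and the second follows from the hypothesis on $M$.

Now let $i\notin\mathcal O$ and $\mathbf x^{(i)}=\mathbf P_i\mathbf D^{(i)}\mathbf s$. The vector

$$\mathbf x^{(i)}-\mathbf P_i\tilde{\mathbf s}=\mathbf P_i(\mathbf s-\tilde{\mathbf s})-\mathbf P_i(\mathbf I_N-\mathbf D^{(i)})\mathbf s$$

has $\mathrm{tail}_k$ at most $\sum_{n\in\mathcal P_i\setminus\mathcal E}|s_n-\tilde s_n|$. Summing (F1) over these devices gives

$$\sum_{i\notin\mathcal O}\|\hat{\mathbf x}^{(i)}-\mathbf x^{(i)}\|_1\le2C_0I'\big(p\,\delta+\sigma\sqrt k\big).\tag{11}$$

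For $n\notin\mathcal E'$, put $\xi_n=h^{-1}\sum_{i\notin\mathcal O}|\hat x^{(i)}_n-x^{(i)}_n|$. Among the reports on $n$, fewer than $h$ come from $\mathcal O$, and fewer than $h$ others have error above $\xi_n$. All remaining reports are within $\xi_n$ of $0$ or of $s_n$, and at least $2h$ of them are within $\xi_n$ of $s_n$.

If $s_n\ge0$, it follows that $|U_n-s_n|\le\xi_n$ and $V_n\ge-\xi_n$. The case $s_n<0$ is symmetric. So the updated estimate has error at most $2\xi_n$ at $n$. By (11), its $\ell_1$ error outside $\mathcal E'$ is at most $C\delta+(NI)^C\sigma$.

*All rounds.* By (10), $|\mathcal E'|\le K_j/2$, so the next round can use $\mathcal E'$ in place of $\mathcal E$. After $J+1=O(L)$ rounds, the $\ell_1$ error outside the final set $\mathcal E$ is at most $(NI)^C\sigma$. In the last round, either $K_J=\theta K$ or $K_J\le1$. In both cases (10) gives $|\mathcal E|\le K_*$. This settles the case $K_*=0$.

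*The dense group.* Suppose $K_*\ge1$. The hypotheses then give $K_*\le K$ and $M\le L^{3/2}\theta K$. Stack the matrices of group $J+1$ into $\mathbf F\in\{\pm1\}^{m\times N}$, where $m=I'M$, and stack their data into $\mathbf r$. By (F1) and Hoeffding's inequality, we can choose $\mathbf F$ so that $\mathbf F/\sqrt m$ has $\delta_{3K}\le0.4$ and

$$|\langle\boldsymbol\phi^{(i)}_n,\boldsymbol\phi^{(i)}_{n'}\rangle|\le C\sqrt{ML}$$

for all $n\ne n'$ and all $i$ in the group.

The additive noise contributes at most $2\sigma m$ to each entry of $\mathbf F^T(\mathbf r-\rho\mathbf F\mathbf s)$. The rest of the $n$th entry is

$$\sum_i\sum_{n'\in\mathcal K}\langle\boldsymbol\phi^{(i)}_n,\boldsymbol\phi^{(i)}_{n'}\rangle\,s_{n'}\,(d^{(i)}_{n'}-\rho).$$

These terms are independent, centered and bounded by $M$. Their total variance is at most $\theta I'(M^2+CKML)\le C\theta KL^{3/2}m$. Since $I'\ge L$, we also have $(ML)^2\le\theta KL^{5/2}m$. Bernstein's inequality therefore bounds all $N$ sums by $C(\theta KL^{5/2}m)^{1/2}$, except with probability $\frac12(NI)^{-5}$.

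Apply (F2) with matrix $\mathbf F/\sqrt m$, data $(\mathbf r/\rho-\mathbf F\tilde{\mathbf s})/\sqrt m$, and tolerance

$$\lambda=C\big(\theta KL^{5/2}/m\big)^{1/2}+(NI)^C\sigma.$$

The restriction of $\mathbf s-\tilde{\mathbf s}$ to $\mathcal E$ is $K_*$-sparse. It is feasible, because the part outside $\mathcal E$ changes each constraint by at most its $\ell_1$ norm. The squared error of the output is thus at most

$$CK_*\lambda^2+(NI)^C\sigma^2\le CL^4K_*\frac{\theta K}{IM}+(NI)^{C}\sigma^2.$$

Clipping handles the failure event as in Appendix C. ∎
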